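\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem*{hypothesis}{Tensor PCA Hypothesis}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\cH}{\mathcal H}
\newcommand{\cY}{\mathcal Y}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Var}{Var}

\title{\textbf{\large When the Ranking is Lost:\\ Phase Retrieval with Unknown Detectors, Sample Complexity and Computational Limits}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One-bit phase retrieval recovers a signal in $\C^n$ through an unknown distortion, provided the distortion preserves the ranking of the intensities on average. We ask what an unknown distortion costs in general. Consider Gaussian sensing vectors and any family of detectors with finitely many outputs, a common output distribution, and bounded conditional second moments of the intensities. For even $t\le\sqrt n$ we attach to the family a number $\Lambda_t$, given by a convex program. We show that $O(n/\Lambda_t)$ measurements suffice for recovery. Once the program is solved, the algorithm takes polynomial time for each fixed $t$. For $t\ge\log_2n$ and sample sizes $O(n^2/t)$, a low-degree lower bound at degree $t$ matches this up to a constant factor.

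It follows that ignorance of the detector can be statistically free and computationally expensive. With $n$ noiseless comparators of unknown polarity, $O(n)$ comparisons suffice in exponential time and $O(n^{3/2})$ in polynomial time, and the degree-$t$ threshold is of order $n^{3/2}/\sqrt t$. For very noisy comparators, no polynomial time algorithm improves the exponent $3/2$, assuming the conjectured hardness of tensor PCA.
\end{abstract}

\section{Introduction}
In phase retrieval one seeks a vector $x\in\C^n$ from intensities $|x^*a_i|^2$. A physical detector reports a quantized, distorted and noisy version of these numbers, and its response is often not known. Mroueh and Rosasco \cite{MR} showed that this need not be an obstacle. They keep one bit from each pair of readings, which says which reading is larger, and recover $x$ by an eigenvector computation. Their only assumption is that the bit is positively correlated with the difference of the true intensities.

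This assumption supplies one known function of the output that is informative for every admissible detector. It fails for an array of sensors in which some have inverted contrast, or for a quantizer whose output codes come in an unknown order. In these examples each individual detector is as informative as before. Two questions arise.
\begin{enumerate}
\item \textit{Robustness: if the detector is only known to lie in a given family, how many measurements does efficient recovery take?}
\item \textit{The role of the ranking: is it needed to identify the signal, to compute it, or not at all?}
\end{enumerate}
We answer the first question, within the low-degree model of computation and under the assumptions in the abstract, by one formula that applies to every family. The formula comes with an algorithm that attains it without logarithmic loss. For the second question, our examples indicate that the ranking matters for computation. They remain identifiable from $O(n)$ measurements, while their low-degree threshold grows by a power of $n$.

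Section \ref{sec:back} reviews earlier work and Section \ref{sec:sum} summarizes the results. Section \ref{sec:main} gives the algorithm and the main theorems, and Section \ref{sec:price} applies them to detectors that lose the ranking. Section \ref{sec:theory} contains the main steps of the analysis, and Section \ref{sec:comp} discusses the running time. The remaining proofs are in the appendices.

\medskip\noindent\textbf{Notations:}
$a^*$ is the conjugate transpose, and $\|\cdot\|$, $\|\cdot\|_F$ are the Euclidean or operator norm and the Frobenius norm. For a random variable, $\|\cdot\|_{L^q}$ is its $L^q$ norm. Signals and estimates are unit vectors, and $\err(\hat x)=1-|\hat x^*x|^2$. The letters $c,C$ stand for positive absolute constants, and $c_k,C_k$ depend only on $k$. We write $\asymp$ for equality up to absolute constants. Throughout, $n\ge16$ and $t$ is an even integer with $2\le t\le\sqrt n$. Running times count arithmetic operations.

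\section{Background and Previous Work}\label{sec:back}
\begin{definition}[Detector]
A detector $\theta$ is a Markov kernel from $\R_+^2$ to a finite set $\cY$. A measurement of $x$ is a triple $(a^1,a^2,Y)$, where $a^1,a^2\sim\mathcal{CN}(0,I_n)$ are independent and
\[
Y\sim\theta(\cdot\mid b^1,b^2),\qquad b^1=|x^*a^1|^2,\quad b^2=|x^*a^2|^2 .
\]
We observe $m$ independent measurements.
\end{definition}
The intensities are independent $\mathrm{Exp}(1)$ variables, so the law $Q$ of $Y$ does not depend on $x$. A detector may ignore $b^2$, which gives the usual model with single intensities. Both $\cY$ and $\theta$ may depend on $n$.

\medskip\noindent\textbf{Unknown Detectors with a Known Informative Statistic.}
In \cite{MR} the output is $y=\operatorname{sign}(\theta_0(b^1)-\theta_0(b^2))$ for an unknown, possibly noisy, response $\theta_0$ with
\begin{equation}\label{eq:lambda}
\lambda=\E\,y(b^1-b^2)>0 .
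\end{equation}
We break ties by a fair coin. For fixed $\lambda$ and fixed accuracy, \cite{MR} uses $O(n\log n)$ pairs. The methods of \cite{YWCL,NWL} for unknown links likewise assume that a specified moment does not vanish.

\medskip\noindent\textbf{Known Detectors.}
Mondelli and Montanari \cite{MM}, building on \cite{LL}, found the best preprocessing for the spectral method. Its weak recovery threshold is $m=n/\Var(\E[b^1|Y])$ for single intensities. Chen and Yuan \cite{CY} obtained near-optimal error rates for a known threshold detector.

\medskip\noindent\textbf{General Links.}
Damian, Pillaud-Vivien, Lee and Bruna \cite{DPLB} identified the power of $n$ needed to learn a fixed single-index model efficiently, with statistical query and low-degree lower bounds. Damian, Lee and Bruna \cite{DLB} attain this power without knowing the link, using a second-order kernel $U$-statistic. The constants in these results depend on the link, and the cost of not knowing it is hidden in them. To our knowledge that cost has not been determined before. Related phenomena occur in other models. Unknown layer signs create a computational gap in multi-layer block models \cite{LZZ}, and tensor PCA has a smooth tradeoff between signal strength and time \cite{WEM,KX,Li}.

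\section{Summary of Main Results and Techniques}\label{sec:sum}
\subsection{The Sample Complexity of a Family of Detectors}
To each detector we associate its profile $\xi_\theta$, the conditional mean of the centered intensities given the output. Condition \eqref{eq:lambda} places all profiles in a half-space away from the origin. In general the relevant quantity is
\[
\Lambda_t(\Theta)=\operatorname{dist}\big(0,\ \operatorname{conv}\{\xi_\theta^{\otimes t}:\theta\in\Theta\}\big)^{2/t}.
\]
Theorems \ref{th:upper} and \ref{th:lower} locate the degree-$t$ threshold at $m\asymp n/\Lambda_t$. This holds for families with a common output law and bounded conditional moments, when $t\ge\log_2n$ and $n/\Lambda_t=O(n^2/t)$. Theorem \ref{th:all} covers larger polynomial sample sizes, up to powers of $t$. Theorem \ref{th:blind} gives an estimator that knows only the output alphabet. Table \ref{tab} shows the outcome for one family.

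\begin{table}[h]
\centering
\begin{tabular}{|l|l|c|}\hline
Polarities & Method & Number of comparisons\\\hline
Known & Spectral, polynomial time & $O(n)$\\\hline
Unknown & Exhaustive search & $O(n)$\\\hline
Unknown & Averaged power method, time $n^{O(t)}$ & $O(n\sqrt{K/t})$\\\hline
Unknown & Degree-$t$ lower bound & $\Omega(n\sqrt{K/t})$\\\hline
\end{tabular}
\caption{Recovery to fixed accuracy from $K$ noiseless comparators, $t\le K\le n$.}\label{tab}
\end{table}

\subsection{The Averaged Power Method}
The algorithm multiplies preprocessed covariance matrices from separate batches of data. It averages the product over random guesses of the detector, each guess being kept for $t$ steps. It also averages over all orderings of the batches, which removes the loss from splitting the sample. H\"older's inequality and a positivity argument reduce the whole variance computation to one power of a spiked Ginibre matrix.

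The sum over orderings is a form of the color-coded self-avoiding walks of Hopkins and Steurer \cite{HS}. For $t=2$, one block of the product is a kernel statistic of the kind used in \cite{DLB}. The lower bound uses the low-degree likelihood ratio \cite{HS,KWB}, with an orthogonal expansion as in \cite{DPLB}. The two bounds meet because the least favorable prior of the lower bound is also the right law for the guesses.

\section{Phase Retrieval with an Unknown Detector}\label{sec:main}
\subsection{Profiles and Recovery}
\begin{definition}[Profile and coherence]
Let $\cH=L^2(Q;\R^2)$. The profile of $\theta$ and its moment constants are
\[
\xi_\theta(y)=\E\big[(b^1-1,\,b^2-1)\mid Y=y\big]\in\cH,\qquad
M_k(\theta)=\max_{y:Q(y)>0}\E\big[(1+b^1+b^2)^{2k}\mid Y=y\big].
\]
A \emph{family} $\Theta$ is a set of detectors with the same output law $Q$. We put $M_k=\sup_\Theta M_k(\theta)$ and $M=M_1$. The coherence of $\Theta$ is
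\[
\Lambda_t=\inf_\mu\big(\E_{\theta,\theta'\sim\mu}\ip{\xi_\theta}{\xi_{\theta'}}^t\big)^{1/t},
\]
where $\mu$ ranges over finitely supported laws on $\Theta$ and $\theta,\theta'$ are independent.
\end{definition}
This agrees with Section \ref{sec:sum}, because the expectation equals $\|\E_\mu\xi_\theta^{\otimes t}\|^2$. For a single detector, $\Lambda_t=\|\xi_\theta\|^2$. For $f=(f_1,f_2):\cY\to\R^2$ define
\[
X_i(f)=f_1(Y_i)(a_i^1a_i^{1*}-I)+f_2(Y_i)(a_i^2a_i^{2*}-I).
\]
The choice $f(y)=(y,-y)$ gives the matrices used in \cite{MR}.

\medskip\noindent\textbf{Algorithm AveragedPower.} The parameters are $t$ and a law $\mu$ on functions $f:\cY\to\R^2$.
\begin{enumerate}
\item Let $r=\lceil(\log_2n)/t\rceil$ and $D=rt$. Form $D$ disjoint batches of $\lfloor m/D\rfloor$ measurements. Let $S_\nu(f)$ be the average of $X_i(f)$ over batch $\nu$.
\item Let $f^1,\dots,f^D$ be constant on each of the $r$ consecutive blocks of length $t$, the $r$ values being independent with law $\mu$. Compute
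\begin{equation}\label{eq:H}
H=\frac1{D!}\sum_{\pi}\E_{f}\big[S_{\pi(1)}(f^1)\,S_{\pi(2)}(f^2)\cdots S_{\pi(D)}(f^D)\big],
\end{equation}
where $\pi$ runs over the permutations of $\{1,\dots,D\}$.
\item Return a leading left singular vector $\hat x$ of $H$.
\end{enumerate}
If there are too few measurements to form the batches, return any unit vector. The error bounds below are trivial in that case.

\subsection{Main Results}
\begin{theorem}[Recovery]\label{th:upper}
For every family $\Theta$ there is a law $\mu$, depending only on $\Theta$ and $t$, such that for all $x$ and all $\theta\in\Theta$, AveragedPower satisfies
\[
\E\err(\hat x)\le\frac{CMn}{m\Lambda_t}.
\]
\end{theorem}

We say that a function of the data has \emph{degree at most $t$} if it is a polynomial in the real and imaginary parts of the sensing vectors, and each monomial involves at most $t$ of the $m$ pairs. The coefficients may be arbitrary functions of all the outputs. Let $\E_0$ refer to pure noise, where $Y_i\sim Q$ is independent of the sensing vectors. The best signal to noise ratio at degree $t$ is
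\[
R_t(m)=\sup_F\ \inf_{x,\ \theta\in\Theta}\ \frac{(\operatorname{Re}\E_{x,\theta}\,x^*Fx)_+^2}{\E_0\|F\|_F^2},
\]
where $F$ ranges over nonzero $n\times n$ matrices with entries of degree at most $t$. The matrix $F=I$, which ignores the data, achieves $1/n$.

\begin{theorem}[The degree-$t$ threshold]\label{th:lower}
Let $\Theta$ be any family.
\begin{enumerate}
\item If $m\le c\min(n/\Lambda_t,\ n^2/t)$, then $R_t(m)\le2/n$. Moreover, there is a prior on $(x,\theta)$, with expectation $\E_1$, such that every scalar $F$ of degree at most $t$ satisfies $|\E_1F-\E_0F|^2\le\frac1{100}\Var_0F$.
\item If $t\ge\log_2n$ and $m\ge CMn/\Lambda_t$, then $R_t(m)\ge m\Lambda_t/(CMn)\ge1$. The matrix $H$ of Theorem \ref{th:upper} achieves this bound.
\end{enumerate}
\end{theorem}

\begin{remark}
Part 1 is an unconditional statement about polynomials. For general algorithms it is evidence of hardness, not a proof. Theorem \ref{th:red} gives a conditional bound against all polynomial time algorithms.
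\end{remark}

An explicit Gaussian choice of $\mu$ requires neither $\Theta$ nor $Q$.

\begin{theorem}[Blind recovery]\label{th:blind}
There is an estimator depending only on $t$ and on the alphabet $\cY$, of size $K$, such that for every $x$ and every detector $\theta$,
\[
\E\err(\hat x)\le\frac{CM_1(\theta)}{m\|\xi_\theta\|^2}\Big(n\sqrt{1+K/t}+K\log(Km)\Big).
\]
It runs in time $O(mn^2)+(Kn)^{O(t)}$.
\end{theorem}

\subsection{Profiles of Higher Order}
With about $n^2$ measurements or more, higher conditional moments become usable. Let $\ell_j$ be the orthonormal Laguerre polynomials for $\mathrm{Exp}(1)$, with leading coefficient $1/j!$, so that $\ell_1(b)=b-1$. Put $\cH_h=L^2(Q;\R^{h+1})$ and
\[
\xi^{(h)}_\theta(y)=\big(\E[\ell_{h-j}(b^1)\ell_{j}(b^2)\mid Y=y]\big)_{j=0}^h,\qquad
\Lambda_{t,k}=\inf_\mu\Big(\sum_{h=1}^k\E\big(n^{1-h}\ip{\xi^{(h)}_\theta}{\xi^{(h)}_{\theta'}}\big)^t\Big)^{1/t}.
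\]
Thus $\xi^{(1)}_\theta=\xi_\theta$ and $\Lambda_{t,1}=\Lambda_t$.

\begin{theorem}[All orders]\label{th:all}
Let $\Theta$ be any family, and let $k\ge1$ satisfy $k\log_2n\le\sqrt n$.
\begin{enumerate}
\item There is an estimator, computed from $k$ matrices of the form \eqref{eq:H} of degree $t\lceil(k\log_2n)/t\rceil$, such that $\E\err(\hat x)\le C_kM_k\,n/(m\Lambda_{t,k})$ for all $x$ and $\theta\in\Theta$.
\item The conclusions of Theorem \ref{th:lower}(1) hold if $m\le c_k\min\big(n/(t^{k-1}\Lambda_{t,k}),\ n^{k+1}/t^k\big)$.
\end{enumerate}
\end{theorem}

\section{The Price of Losing the Ranking}\label{sec:price}
\subsection{Two Families}
\begin{lemma}[Bounds on the coherence]\label{lem:coh}
Let $\rho=\inf_\Theta\|\xi_\theta\|^2$.
\begin{enumerate}
\item If a unit vector $f\in\cH$ has $\ip f{\xi_\theta}\ge\alpha>0$ on $\Theta$, then $\Lambda_t\ge\alpha^2$.
\item In all cases, $c\rho\min(1,\sqrt{t/|\cY|})\le\Lambda_t\le\rho$.
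\end{enumerate}
\end{lemma}
For comparators whose constant \eqref{eq:lambda} is at least $\lambda$, part 1 with $f(y)=(y,-y)/\sqrt2$ gives $\Lambda_t\ge\lambda^2/2$. To separate statistical from computational difficulty, we record a standard bound for a search over several spectral methods.

\begin{lemma}[Exhaustive search]\label{lem:search}
Let $\mathcal F$ be a finite set of functions $\cY\to[-1,1]^2$ with $\max_{f\in\mathcal F}\ip f{\xi_\theta}\ge\lambda>0$. Let $(\hat f,\hat x)$ maximize $v^*\sum_iX_i(f)v$ over $f\in\mathcal F$ and unit vectors $v$. With probability at least $1-2e^{-n}$,
\[
\err(\hat x)\le C\,\frac{n+\log|\mathcal F|}{m\lambda^2}.
\]
\end{lemma}

Consider $K$ copies of a comparator satisfying \eqref{eq:lambda}, with unknown polarities $s\in\{-1,1\}^K$. Each pair goes to a uniformly random copy $U$, and the output is $Y=(U,s_Uy)$.

\begin{corollary}[Unknown polarities]\label{cor:pol}
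This family has $M\le C$ and $\Lambda_t\asymp\lambda^2\min(1,\sqrt{t/K})$. For fixed accuracy, exhaustive search uses $O((n+K)/\lambda^2)$ comparisons and AveragedPower uses $O(n\sqrt{1+K/t}/\lambda^2)$. If the comparators are noiseless and $t\le K\le n^2/t$, then $R_t(m)\le2/n$ for $m\le cn\sqrt{K/t}$.
\end{corollary}

The same gap occurs for a single deterministic detector. Let $K$ be even. Quantize $b^1$ into $K$ equally likely intervals, and relabel them by an unknown permutation $\pi$, so that $Y=\pi(\lceil K(1-e^{-b^1})\rceil)$.

\begin{corollary}[Unknown order of the output codes]\label{cor:perm}
This family has $M\le C\log^2K$, and $\Lambda_t\asymp\sqrt{t/K}$ for $t\le K/\log^4K$. For fixed accuracy, exhaustive search uses $O(n+K)$ measurements.
\end{corollary}

\subsection{Hardness for All Polynomial Time Algorithms}
Let $W$ be a $d\times d\times d$ array of independent standard real Gaussians, with $d$ even. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. The following is a weak form of the usual conjecture on tensor PCA; see \cite{RM,KWB,BB}.

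\begin{hypothesis}
Fix $\gamma>0$. No randomized polynomial time test accepts $W$ with probability $d^{-\omega(1)}$ and accepts $d^{3/4-\gamma/2}v^{\otimes3}+W$ with probability at least $1/3$, for all large even $d$.
\end{hypothesis}

\begin{theorem}[Reduction]\label{th:red}
Assume the hypothesis and fix $\gamma\in(0,1/2)$. Consider $K=n$ comparators of unknown polarity, with additive Gumbel noise on the intensities. There are noise levels, with $\lambda\ge n^{-4}$ for large $n$, and sample sizes $m\asymp n^{3/2-\gamma}/\lambda^2$, for which no randomized polynomial time algorithm achieves $\mathbb P(\err(\hat x)\le1/2)\ge1/2$ for all $x$, all $s$ and all large $n$.
\end{theorem}

For these same comparators, $O(n^{3/2}/\lambda^2)$ comparisons suffice in polynomial time. With known polarities, or with exponential time, $O(n/\lambda^2)$ suffice. The reduction uses polynomially small $\lambda$. For constant $\lambda$ we have only the low-degree bound.

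\section{Theoretical Analysis}\label{sec:theory}
\subsection{Correctness and Concentration}
We treat all orders together. Let $W_j(a)$ be the entrywise projection of $(aa^*)^{\otimes j}/j!$ on the Hermite polynomials of total degree $2j$. Thus $W_0=1$ and $W_1(a)=aa^*-I$. For $f=(f_0,\dots,f_h)\in\cH_h$ put
\[
X^{(h)}(f)=\sum_{j=0}^hf_j(Y)\,W_{h-j}(a^1)\otimes W_j(a^2).
\]
For $h=1$ this is the matrix $X(f)$ of Section \ref{sec:main}. The next two propositions are proved in Appendix \ref{app:A}.

\begin{proposition}[Correctness in expectation]\label{pr:mean}
We have $\E X^{(h)}(f)=\ip f{\xi_\theta^{(h)}}(xx^*)^{\otimes h}$. For an orthonormal basis $(e_p)$ of $\cH_h$ and any complex matrices $B_p$,
\[
\E\Big|\sum_p\tr\big(B_pX^{(h)}(e_p)\big)\Big|^2\le C_hM_h(\theta)\sum_p\|B_p\|_F^2 .
\]
\end{proposition}

\begin{proposition}[Concentration of the averaged product]\label{pr:conc}
Let $\mathcal V$ be a real Euclidean space with orthonormal basis $(e_p)$. Let $\xi\in\mathcal V$, and let $w\in\C^N$ be a unit vector. Let $S_1,\dots,S_D$ be independent random linear maps $\mathcal V\to\C^{N\times N}$ such that, for all $f$ and all complex matrices $B_p$,
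\[
\E S_\nu(f)=\ip f\xi\,ww^*,\qquad\Var\Big(\sum_p\tr(B_pS_\nu(e_p))\Big)\le\sigma^2\sum_p\|B_p\|_F^2 .
\]
Let $D=rt$ satisfy $\log_2N\le D\le2\sqrt N$. Let $\mu$ be a law on $\mathcal V$ with finite moments, and let $A,B>0$ satisfy
\[
\E_{f\sim\mu}\ip f\xi^t\le A^t,\qquad\E_{f,f'\sim\mu}\ip f{f'}^t\le B^t,\qquad\eta:=\frac{\sigma^2NB}{DA^2}\le c .
\]
Then the matrix \eqref{eq:H} satisfies
\[
\E H=\big(\E_\mu\ip f\xi^t\big)^rww^*,\qquad\E\|H-\E H\|_F^2\le C\eta A^{2D}.
\]
\end{proposition}

We also use an elementary fact. Let $u$ be a unit vector, $\alpha>0$, and $\hat x$ a leading left singular vector of a matrix $H$. Then
\begin{equation}\label{eq:round}
\alpha\sqrt{\err(\hat x)}\le2\|H-\alpha xu^*\|_F .
\end{equation}
Indeed, the best rank one approximation $\hat x\hat x^*H$ is within $2\|H-\alpha xu^*\|_F$ of $\alpha xu^*$, and it is annihilated by $I-\hat x\hat x^*$.

\subsection{Proofs of the Recovery Guarantees}
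\begin{proof}[Proof of Theorems \ref{th:upper} and \ref{th:all}(1)]
Theorem \ref{th:upper} is the case $k=1$. Assume that $\Lambda=\Lambda_{t,k}>0$, and put $\zeta^{(h)}_\theta=n^{(1-h)/2}\xi^{(h)}_\theta$. Let $P$ be the point of least norm in the closed convex hull of the vectors
\[
\Phi_\theta=\bigoplus_{h\le k}(\zeta_\theta^{(h)})^{\otimes t},\qquad\theta\in\Theta .
\]
The profiles lie in a bounded subset of a finite-dimensional space. By Carath\'eodory's theorem, $P=\E_\mu\bigoplus_h(f^{(h)})^{\otimes t}$ for a finitely supported law $\mu$ on tuples $(f^{(1)},\dots,f^{(k)})$. We have $\|P\|^2=\Lambda^t$, and minimality gives $\ip P{\Phi_\theta}\ge\|P\|^2$. In other words,
\begin{equation}\label{eq:dual}
\sum_h\E\ip{f^{(h)}}{f'^{(h)}}^t=\Lambda^t,\qquad\sum_h\alpha_h\ge\Lambda^t,\quad\text{where }\alpha_h=\E\ip{f^{(h)}}{\zeta^{(h)}_\theta}^t .
\end{equation}
All terms are nonnegative because $t$ is even.

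Take $r=\lceil(k\log_2n)/t\rceil$, so that $k\log_2n\le D=rt\le2\sqrt n$. Form $H^{(h)}$ by \eqref{eq:H} from the batch averages of $n^{(1-h)/2}X^{(h)}$ and the law of $f^{(h)}$. By Proposition \ref{pr:mean}, we may apply Proposition \ref{pr:conc} with
\[
N=n^h,\quad w=x^{\otimes h},\quad\sigma^2=C_kM_k\,n^{1-h}D/m,\quad B=\Lambda,\quad A^t=\max_h\alpha_h\ge\Lambda^t/k .
\]
This gives $\eta\le\eta_0:=C_kM_kn/(m\Lambda)$. We may assume $\eta_0\le c$, since $\err\le1$. Put $\beta_h=\alpha_h^r/A^D$, so that $\max_h\beta_h=1$. Then
\[
\Delta^2=\sum_h\big\|A^{-D}H^{(h)}-\beta_h(xx^*)^{\otimes h}\big\|_F^2\quad\text{satisfies}\quad\E\Delta^2\le Ck\eta_0 .
\]
The estimator selects the $H^{(h)}$ of largest Frobenius norm, reshapes it as an $n\times n^{2h-1}$ matrix along the first tensor factor, and returns a leading left singular vector. If $\Delta\le1/4$, the selected index has $\beta_h\ge1/2$, and \eqref{eq:round} gives $\err(\hat x)\le16\Delta^2$. If $\Delta>1/4$, the same inequality is trivial. Taking expectations completes the proof.
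\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}(2)]
Here $D=t$, so $H$ has degree at most $t$. By \eqref{eq:dual}, $\E_{x,\theta}x^*Hx\ge\Lambda_t^t$. Pure noise is a detector with profile zero and moment constant at most $M$. Proposition \ref{pr:conc} with $A=B=\Lambda_t$ gives $\E_0\|H\|_F^2\le CMn(m\Lambda_t)^{-1}\Lambda_t^{2t}$.
\end{proof}

For independent standard Gaussian vectors $g,g'\in\R^d$ we have
\begin{equation}\label{eq:gauss}
\|\ip g\xi\|_{L^t}^2\ge t\|\xi\|^2/e,\qquad\|\ip g{g'}\|_{L^t}\le\sqrt{t(d+t)} .
\end{equation}
These follow from $(t/e)^{t/2}\le(t-1)!!\le t^{t/2}$ and $\E\|g\|^t=d(d+2)\cdots(d+t-2)$.

\begin{proof}[Proof of Theorem \ref{th:blind}]
Let $N_y$ count the symbol $y$ among the first $m'=\lfloor m/2\rfloor$ outputs. Put $L=C\log(Km)$ and $\hat Q(y)=(N_y+L)/m'$. By Chernoff's bound, with probability at least $1-1/m$,
\[
Q(y)/2\le\hat Q(y)\le2Q(y)+2L/m'\quad\text{for all }y .
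\]
Condition on counts for which this holds. Run AveragedPower on the remaining data, with the values $f(y)\sim\mathcal N(0,I_2/\hat Q(y))$ independent.

In the orthonormal coordinates $\sqrt{Q(y)}f(y)$ of $\cH$, the variances are $Q(y)/\hat Q(y)$. They are at most $2$, and they are at least $1/4$ when $Q(y)\ge L/m'$. The other symbols contribute at most $2M_1(\theta)KL/m'$ to $\rho=\|\xi_\theta\|^2$. If this exceeds $\rho/2$, the claimed bound is trivial. Otherwise $\ip f{\xi_\theta}$ is Gaussian with variance at least $\rho/8$. As in \eqref{eq:gauss},
\[
A^2:=\|\ip f{\xi_\theta}\|_{L^t}^2\ge\frac{t\rho}{8e},\qquad B:=\|\ip f{f'}\|_{L^t}\le2\sqrt{t(2K+t)} .
\]
Hence $\eta\le CM_1(\theta)n\sqrt{1+K/t}/(m\rho)$. Proposition \ref{pr:conc} and \eqref{eq:round} give the error bound, which absorbs the failure probability $1/m$. The running time is computed in the next section.
\end{proof}

\section{Computational Aspects}\label{sec:comp}
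Let $K=|\cY|$, and expand $f$ in the $2K$ coordinate indicator functions $\chi_p$. The algorithm uses $\mu$ only through the array $P=\E_\mu f^{\otimes t}$. For the law in Theorem \ref{th:blind}, the entries of $P$ are explicit products of Gaussian moments. For a general family, $P$ solves a least norm problem that does not involve the data. We make no claim about the cost of solving it.

For distinct batches $\nu_1,\dots,\nu_t$ define
\[
\Gamma(\nu_1,\dots,\nu_t)=\sum_{p_1,\dots,p_t}P_{p_1\dots p_t}\,S_{\nu_1}(\chi_{p_1})\cdots S_{\nu_t}(\chi_{p_t}).
\]
For sets $J$ of batches whose size is a multiple of $t$, put $H[\emptyset]=I$ and
\[
H[J]=\sum_{\text{distinct }\nu_1,\dots,\nu_t\in J}H\big[J\setminus\{\nu_1,\dots,\nu_t\}\big]\,\Gamma(\nu_1,\dots,\nu_t).
\]
The guesses in different blocks are independent, so $H=H[\{1,\dots,D\}]/D!$. Since $D\le t+\log_2n$, there are at most $2^tn$ sets $J$. The total cost is $O(mn^2+t(4KD)^tn^4)$. The same recursion computes the estimator of Theorem \ref{th:all} in polynomial time for fixed $t$ and $k$, given $P$.

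\appendix
\section{Analysis of the Averaged Power Method}\label{app:A}
\subsection{Proof of Proposition \ref{pr:mean}}
In an orthonormal basis that starts with $x$, each entry of $W_j(a)$ is a product of complex Hermite polynomials in the separate coordinates of $a$. The corner entry is $\ell_j(|x^*a|^2)$. Every other entry has a centered factor in another coordinate. Therefore
\begin{equation}\label{eq:W1}
\tr\big((xx^*)^{\otimes j}W_j(a)\big)=\ell_j(|x^*a|^2),\qquad\E[W_j(a)\mid x^*a]=\ell_j(|x^*a|^2)(xx^*)^{\otimes j}.
\end{equation}
If $\Pi$ is the projection on symmetric tensors, Wick's formula gives
\begin{equation}\label{eq:W2}
\E\big[\tr(BW_j)\,\overline{\tr(B'W_j)}\big]=\tr(\Pi B\Pi B'^*).
\end{equation}
Entries of $W_j$ and $W_{j'}$ are orthogonal for $j\ne j'$.

Put $z=(x^*a^1,x^*a^2)$. The components of $a^1,a^2$ orthogonal to $x$ are independent of $(z,Y)$. Conditioning on $(z,Y)$ and using \eqref{eq:W1} gives the mean.

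For the second claim, write $\sum_p\tr(B_pX^{(h)}(e_p))=g_Y(a^1,a^2)$, where
\[
g_y=\sum_j\tr\big(B^j(y)\,W_{h-j}(a^1)\otimes W_j(a^2)\big),\qquad B^j(y)=\sum_pe_{p,j}(y)B_p .
\]
Let $\|g_y\|$ be the $L^2$ norm under the Gaussian measure. By \eqref{eq:W2},
\[
\sum_yQ(y)\|g_y\|^2\le\sum_{y,j}Q(y)\|B^j(y)\|_F^2=\sum_p\|B_p\|_F^2 .
\]
Expand $g_y$ in orthonormal polynomials of $z,\bar z$ of degree at most $2h$, with coefficients that depend on the orthogonal components. Cauchy--Schwarz gives
\[
\E[|g_y|^2\mid z]\le C_h(1+b^1+b^2)^{2h}\|g_y\|^2 .
\]
Average over $z$ given $Y=y$, and then over $y$.\qed

\subsection{Proof of Proposition \ref{pr:conc}}
The hypotheses are invariant under a unitary change of basis, so we take $w$ to be the first coordinate vector.

\medskip\noindent\textbf{Orthogonal decomposition.}
Write $S_\nu(f)=\ip f\xi ww^*+Z_\nu(f)$ and expand \eqref{eq:H}. This gives $H=\sum_JH_J$, where $J\subset\{1,\dots,D\}$ is the set of batches that contribute a factor $Z_\nu$. The $Z_\nu$ are independent and centered, so the $H_J$ are orthogonal in $L^2$. Also $H_\emptyset=(\E_\mu\ip f\xi^t)^rww^*=\E H$.

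Fix $J$ of size $q\ge1$. For an injection $\varphi:J\to\{1,\dots,D\}$ and matrices $(G_\nu)_{\nu\in J}$, let $T_\varphi((G_\nu))$ be the product of $D$ matrices with $G_\nu$ in position $\varphi(\nu)$ and $ww^*$ in all other positions. Let
\[
P_\varphi=\E_f\Big[\prod_{i\notin\varphi(J)}\ip{f^i}\xi\ \bigotimes_{\nu\in J}f^{\varphi(\nu)}\Big]\in\mathcal V^{\otimes J}.
\]
Each $\varphi$ comes from $(D-q)!$ permutations, so
\[
H_J=\frac{(D-q)!}{D!}\sum_\varphi\ \sum_{(p_\nu)_{\nu\in J}}P_\varphi\big((p_\nu)\big)\,T_\varphi\big((Z_\nu(e_{p_\nu}))_{\nu\in J}\big).
\]
Each entry of $H_J$ is a multilinear form in the arrays $(Z_\nu(e_p)_{ij})_{p,i,j}$, $\nu\in J$. By hypothesis each array has covariance at most $\sigma^2I$. By independence their tensor product has covariance at most $\sigma^{2q}I$. Identify $T_\varphi$ with its array of coefficients. Then
\begin{equation}\label{eq:HJ}
\E\|H_J\|_F^2\le\sigma^{2q}\Big(\frac{(D-q)!}{D!}\Big)^2\sum_{\varphi,\psi}\ip{P_\varphi}{P_\psi}\ip{T_\varphi}{T_\psi}.
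\end{equation}

\medskip\noindent\textbf{Removing the detector.}
Up to the order of its factors, $P_\varphi$ is a tensor product over the $r$ blocks. A block that contains $j$ positions of $\varphi(J)$ contributes $\E[\ip f\xi^{t-j}f^{\otimes j}]$. Since $t$ is even, H\"older's inequality bounds its squared norm:
\[
\E\big[(\ip f\xi\ip{f'}\xi)^{t-j}\ip f{f'}^j\big]\le\big(\E\ip f\xi^t\big)^{2(t-j)/t}\big(\E\ip f{f'}^t\big)^{j/t}\le A^{2(t-j)}B^j .
\]
Hence $|\ip{P_\varphi}{P_\psi}|\le A^{2(D-q)}B^q$. The coefficients of $T_\varphi$ are nonnegative, so $\ip{T_\varphi}{T_\psi}\ge0$. Finally, $D!/(D-q)!\ge(D!)^{q/D}\ge(D/e)^q$. Thus \eqref{eq:HJ} gives
\begin{equation}\label{eq:HJ2}
\E\|H_J\|_F^2\le A^{2D}\kappa^{2q}\Big\|\sum_\varphi T_\varphi\Big\|^2,\qquad\kappa=\frac{e\sigma\sqrt B}{DA}.
\end{equation}

\medskip\noindent\textbf{Comparison with one Gaussian matrix.}
Let $G_1,\dots,G_D$ be $N\times N$ matrices with independent $\mathcal{CN}(0,1)$ entries, and let $G=\kappa\sum_\nu G_\nu$. Consider the part of $(ww^*+G)^D$ that has degree one in $G_\nu$ for $\nu\in J$, and degree zero in the others. It equals $\kappa^q\sum_\varphi T_\varphi((G_\nu))$, and its mean squared Frobenius norm is $\kappa^{2q}\|\sum_\varphi T_\varphi\|^2$.

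Parts of different multidegree are orthogonal, because the joint law is unchanged when each $G_\nu$ is multiplied by its own phase. Summing \eqref{eq:HJ2} over $J\ne\emptyset$ therefore gives
\[
\E\|H-\E H\|_F^2\le A^{2D}\,\E\|(ww^*+G)^D-ww^*\|_F^2 .
\]
The entries of $G$ are independent with variance $\kappa^2D=e^2\eta/N$. Lemma \ref{lem:gin} below, with $\tau=e\sqrt\eta$, completes the proof.\qed

\subsection{Technical Tools}
We use the Maurey--Pisier inequality \cite{Pi}. For a standard Gaussian vector $g$, a polynomial $F$ and $v\ge2$, it states that
\[
\|F(g)-\E F(g)\|_{L^v}\le C\sqrt v\,\big\|\,\|\nabla F(g)\|\,\big\|_{L^v}.
\]

\begin{lemma}[Powers of a spiked Ginibre matrix]\label{lem:gin}
Let $G$ be an $N\times N$ matrix with independent $\mathcal{CN}(0,\tau^2/N)$ entries, where $\tau\le c$. If $D\ge2$ and $\log_2N\le D\le2\sqrt N$, then $\E\|(ww^*+G)^D-ww^*\|_F^2\le C\tau^2$ for every unit vector $w$.
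\end{lemma}
\begin{proof}
The standard tail bound for the norm of a Gaussian matrix \cite{Ve} gives $\|\,\|G\|\,\|_{L^p}\le C_0\tau$ for $p\le8N$. For $s\ge1$, the variable $w^*G^sw$ is centered by phase invariance. Its gradient with respect to the entries of $G$ has norm at most $Cs\|G\|^{s-1}$. For $2\le v\le2D$ and $s\le D$ we have $vs\le8N$, so
\begin{equation}\label{eq:run}
\|w^*G^sw\|_{L^v}\le C\sqrt{v/N}\,\tau s(C_0\tau)^{s-1}\le\sqrt{v/N}\,(C_1\tau)^s .
\end{equation}

Expand $(ww^*+G)^D$ into words in $ww^*$ and $G$. The Frobenius norm of the word $G^D$ has $L^2$ norm at most $\sqrt N(C_0\tau)^D\le2C_0\tau$, because $C_0\tau\le1/2$ and $2^D\ge N$. Every other word has the form
\[
\Big(\prod_{i=1}^uw^*G^{s_i}w\Big)\,G^jww^*G^{j'},\qquad j,j'\ge0,\quad s_i\ge1,\quad0\le u\le D/2 .
\]
Given $j,j',s_1,\dots,s_u$, a word is determined by the starting positions of its $u$ interior runs of $G$. So there are at most $\binom Du$ such words.

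Bound the Frobenius norm of $G^jww^*G^{j'}$ by $\|G\|^{j+j'}$. Apply H\"older's inequality to the $u+1$ factors with exponent $v=2(u+1)\le2D$, and use \eqref{eq:run}. The words with $u=0$, other than $ww^*$, contribute at most $(1-C_0\tau)^{-2}-1\le C\tau$ to the $L^2$ norm. For $u\ge1$ we have $v\le4u$, so the remaining words contribute at most
\[
(1-C_0\tau)^{-2}\sum_{u\ge1}\Big(\frac{eD}u\Big)^u\Big(4C_1\tau\sqrt{\frac uN}\Big)^u\le4\sum_{u\ge1}(8eC_1\tau)^u\le C\tau .\qedhere
\]
\end{proof}

\section{Lower Bounds for Polynomials}
We prove Theorem \ref{th:all}(2). Theorem \ref{th:lower}(1) is the case $k=1$. Take $x$ uniform on the sphere and, independently, $\theta\sim\mu$. Here $\mu$ is chosen so that its value in the definition of $\Lambda_{t,k}$ is at most $\Lambda'=\Lambda_{t,k}+n^{-k}$.

\medskip\noindent\textbf{Expansion.}
Let $F$ have degree at most $t$, and let $L\ge k$ exceed its total polynomial degree. Put
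\[
\Psi_i=\sum_{h=1}^L\sum_{j=0}^h\xi^{(h)}_{\theta,j}(Y_i)\,\ell_{h-j}(|x^*a^1_i|^2)\,\ell_j(|x^*a_i^2|^2).
\]
The conditional mean of a polynomial in $(a^1,a^2)$ given $(b^1,b^2)$ is a polynomial in $(b^1,b^2)$ of no larger degree. Moreover, $Y$ depends on the sensing vectors only through $(b^1,b^2)$, and it has law $Q$. Expanding in Laguerre polynomials, one measurement at a time, gives
\[
\E_{x,\theta}F=\E_0\Big[F\prod_i(1+\Psi_i)\Big].
\]
Under $\E_0$, the $\Psi_i$ are independent and centered given the outputs. A product of more than $t$ of them is therefore orthogonal to $F$. Hence
\[
\E_{x,\theta}F=\E_0[F\mathcal L_{x,\theta}],\qquad\mathcal L_{x,\theta}=\sum_{|J|\le t}\ \prod_{i\in J}\Psi_i .
\]
Let $(x',\theta')$ be an independent copy of $(x,\theta)$, and let $u=|x^*x'|^2$. By \eqref{eq:W1} and \eqref{eq:W2},
\[
\E_0[\mathcal L_{x,\theta}\mathcal L_{x',\theta'}]=\sum_{q=0}^t\binom mq\omega^q,\qquad\omega=\sum_{h=1}^L\ip{\xi^{(h)}_\theta}{\xi^{(h)}_{\theta'}}u^h .
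\]
Cauchy--Schwarz gives, for scalar $F$ and for matrix $F$ respectively,
\begin{align}
|\E_1F-\E_0F|^2&\le\Var_0F\ \sum_{q=1}^t\binom mq\E\omega^q,\label{eq:cs1}\\
|\E_1x^*Fx|^2&\le\E_0\|F\|_F^2\ \sum_{q=0}^t\binom mq\E[u\,\omega^q].\label{eq:cs2}
\end{align}

\medskip\noindent\textbf{Moments.}
The law of $u$ is $\mathrm{Beta}(1,n-1)$. Weighting it by $nu$ gives $\mathrm{Beta}(2,n-1)$. Under either law, $V=u/(1-u)$ satisfies
\[
\E V^p\le(p+1)\binom{n-2}p^{-1}\le(4p/n)^p\qquad\text{for integers }1\le p\le n-2 .
\]
We use this for $p\le(k+1)t\le n/2$. Each component of $\xi^{(h)}_\theta$ has norm at most one. So the terms of $\omega$ with $h>k$ sum, in absolute value, to at most
\[
\sum_{h>k}(h+1)u^h\le\frac{(k+2)u^{k+1}}{(1-u)^2}\le(k+2)V^{k+1}.
\]
For $h\le k$ and $q\le t$ we have $\|\ip{\xi^{(h)}_\theta}{\xi^{(h)}_{\theta'}}\|_{L^q}\le n^{h-1}\Lambda'$, and this inner product is independent of $u$. Under either law of $u$, it follows that
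\[
\|\omega\|_{L^q}\le\sum_{h=1}^kn^{h-1}\Lambda'\Big(\frac{4hq}n\Big)^h+(k+2)\Big(\frac{4(k+1)q}n\Big)^{k+1}.
\]
Using $\binom mq\le(em/q)^q$, we obtain
\[
\binom mq\E|\omega|^q\le\delta^q,\qquad\delta=C_km\Big(\frac{t^{k-1}\Lambda_{t,k}}n+\frac{t^k}{n^{k+1}}\Big).
\]
For small $c_k$ we have $\delta\le1/200$. The sum in \eqref{eq:cs1} is then at most $1/100$, and the sum in \eqref{eq:cs2} is at most $2/n$. The infimum of $\operatorname{Re}\E_{x,\theta}x^*Fx$ is at most its prior average, so $R_t(m)\le2/n$.\qed

\section{Detectors that Lose the Ranking}
\subsection{Proofs of Lemmas \ref{lem:coh}, \ref{lem:search} and Corollaries \ref{cor:pol}, \ref{cor:perm}}
\begin{proof}[Proof of Lemma \ref{lem:coh}]
For any random $f\in\cH$ with finite moments and any law $\mu$ on $\Theta$, Cauchy--Schwarz gives
\[
\inf_\theta\E\ip f{\xi_\theta}^t\le\|\E f^{\otimes t}\|\,\|\E_\mu\xi_\theta^{\otimes t}\| .
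\]
Hence $\Lambda_t\ge\inf_\theta\|\ip f{\xi_\theta}\|_{L^t}^2/\|\ip f{f'}\|_{L^t}$. A constant $f$ gives part 1. A standard Gaussian $f$ and \eqref{eq:gauss} give the lower bound in part 2. Point masses give the upper bound.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:search}]
Since $\lambda\le2$, we may assume $m\ge n+\log|\mathcal F|$. Let $\hat C(f)=m^{-1}\sum_iX_i(f)$. For unit $v$, the variables $v^*X_i(f)v$ have bounded subexponential norm. Bernstein's inequality, a $1/4$-net of the sphere \cite{Ve} and a union bound show that, with the stated probability,
\[
\max_{f\in\mathcal F}\|\hat C(f)-\ip f{\xi_\theta}xx^*\|\le\varepsilon:=C\sqrt{(n+\log|\mathcal F|)/m}.
\]
We may assume $\varepsilon\le\lambda/2$. The vector $\hat x$ is an eigenvector of $\hat C(\hat f)$ with eigenvalue at least $\lambda-\varepsilon$. Applying $I-xx^*$ to the eigenvalue equation gives $(\lambda-\varepsilon)\sqrt{\err(\hat x)}\le\varepsilon$.
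\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pol}]
Exchanging the two intensities reverses the bit, so the output is uniform and
\[
\xi_s(j,y)=\tfrac\lambda2\,s_jy\,(1,-1),\qquad\ip{\xi_s}{\xi_{s'}}=\frac{\lambda^2}{2K}\sum_js_js_j' .
\]
Conditioning on the output multiplies the density of $(b^1,b^2)$ by at most two, so $M\le C$. For uniform $s,s'$, Khintchine's inequality gives $\|\sum_js_js'_j\|_{L^t}\le\sqrt{tK}$. Together with Lemma \ref{lem:coh}(2), this determines $\Lambda_t$.

For exhaustive search, apply Lemma \ref{lem:search} to the $2^K$ functions $s'_jy\,(1,-1)$. The other claims follow from Theorems \ref{th:upper} and \ref{th:lower}, since $\lambda=1$ without noise. By \eqref{eq:gauss} and Proposition \ref{pr:conc}, the standard Gaussian law on $\cH$ is an explicit choice of $\mu$ that achieves the stated sample size.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:perm}]
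Given any output, $b^1$ is stochastically dominated by $\log K+\mathrm{Exp}(1)$. This bounds $M$. The function equal to $(1,0)$ on the codes of the upper half of the intervals, and to $(-1,0)$ on the others, has inner product $\log2$ with the profile. Lemma \ref{lem:search}, with $|\mathcal F|\le2^K$, and Lemma \ref{lem:coh}(2) give the search bound and the lower bound on $\Lambda_t$.

Let $c_j$ be the mean of $b^1-1$ on the $j$th interval. Then $\sum_jc_j=0$, $\sum_jc_j^2\le K$ and $|c_j|\le2\log K$. Under the uniform prior, $K\ip{\xi_\theta}{\xi_{\theta'}}$ has the law of $Z=\sum_jc_jc_{\pi(j)}$ for a uniform permutation $\pi$. Bernstein's inequality for permutations \cite{BDR} states that $\sum_ja_{j\pi(j)}$ deviates from its mean by more than $z$ with probability at most
\[
4\exp\Big(-\frac{cz^2}{K^{-1}\sum_{i,j}a_{ij}^2+z\max_{i,j}|a_{ij}|}\Big).
\]
Thus $\|Z\|_{L^t}\le C(\sqrt{tK}+t\log^2K)\le C\sqrt{tK}$ in the stated range.
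\end{proof}

\subsection{Proof of Theorem \ref{th:red}}
We turn a tensor into comparisons, run the supposed algorithm, and test its answer. The proof uses the closeness of Wishart and Wigner matrices for large sample sizes \cite{JL,BDER}, a known tool in average-case reductions \cite{BB}. Let
\[
d=2n,\quad\beta=d^{3/4-\gamma/2},\quad\alpha=\beta/\sqrt{24n},\quad g=n^8,\quad\varepsilon=\alpha/\sqrt g,\quad m=\lfloor ng/2\rfloor .
\]
Note that $\alpha\to\infty$ and $\alpha\le n^{1/4}$. Add independent Gumbel noise of scale $1/(2\varepsilon)$ to each intensity. Comparator $j$ then outputs $1$ with probability $\frac12(1+\tanh(\varepsilon s_j(b^1-b^2)))$. Hence $\lambda=(2+o(1))\varepsilon$ and $m\lambda^2\asymp n\alpha^2\asymp n^{3/2-\gamma}$.

\medskip\noindent\textbf{From the tensor to Hermitian matrices.}
Mix the input with two fresh noise tensors, using an orthogonal $3\times3$ matrix whose first column is constant. This gives three tensors with independent noise and with the signal divided by $\sqrt3$. Write $v=(s/\sqrt n,\,x)/\sqrt2$, with $s\in\{-1,1\}^n$ and $\|x\|=1$.

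In each tensor keep the entries $(j,n+p,n+q)$ with $j,p,q\le n$. Replace each $n\times n$ slice $T$ by $(T+T^\top)/2+\mathrm i(T'-T'^\top)/2$, where $T'$ is fresh Gaussian noise. In the planted case we obtain
\[
Z_j^{(l)}=\alpha s_jxx^*+\Xi_j^{(l)},\qquad j\le n,\quad l=1,2,3 .
\]
The $\Xi_j^{(l)}$ are independent Hermitian matrices with density proportional to $e^{-\tr\Xi^2/2}$. In the null case the first term is absent.

\medskip\noindent\textbf{From matrices to sensing vectors.}
A complex Wishart matrix $\mathcal W$ with $g$ samples and covariance $I$ has density proportional to $\det(\mathcal W)^{g-n}e^{-\tr\mathcal W}$. Write $\mathcal W=gI+\sqrt g\,\Xi$. On the set $\|\Xi\|\le C\sqrt n$, the log density equals
\[
\text{const}-\tr\Xi^2/2+O(n^{5/2}/\sqrt g).
\]
This set has probability at least $1-2e^{-n}$ under both the Wishart and the Gaussian law. So the two laws are at total variation distance $O(n^{-3/2})$.

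Now let $\Sigma=I\pm\varepsilon xx^*$. Conjugating the Gaussian matrix $\Xi$ by $\Sigma^{1/2}$ multiplies $2n-1$ independent real coordinates by $1+O(\varepsilon)$. This changes its law by $O(\varepsilon\sqrt n)$ in total variation. Consequently the $2n$ matrices
\[
\mathcal W_j^+=gI+\sqrt g\,Z_j^{(1)},\qquad\mathcal W_j^-=gI-\sqrt g\,Z_j^{(2)}
\]
are jointly within $o(1)$ of independent Wishart matrices with covariances $\Sigma_j^\pm=I\pm\varepsilon s_jxx^*$.

If one of these matrices is not positive definite, reject. Otherwise take the columns of $(\mathcal W_j^\pm)^{1/2}O_j^\pm$, where the $O_j^\pm$ are independent uniform $n\times g$ matrices with orthonormal rows. For exact Wishart matrices, unitary invariance shows that these columns are independent $\mathcal{CN}(0,\Sigma_j^\pm)$ vectors. We obtain $g$ pairs $(a^+,a^-)$ for each $j$.

\medskip\noindent\textbf{From sensing vectors to comparisons.}
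For a true measurement by comparator $j$, call $a^+$ the vector declared brighter and $a^-$ the other one. Let $b^\pm$ be their intensities. The output bit is uniform and independent of $(a^+,a^-)$. With respect to the standard Gaussian law, this pair has density $1+\tanh(\varepsilon s_j(b^+-b^-))$. The Gaussian pairs constructed above have density
\[
\frac1{1-\varepsilon^2}\exp\Big(\frac{\varepsilon s_jb^+}{1+\varepsilon s_j}-\frac{\varepsilon s_jb^-}{1-\varepsilon s_j}\Big).
\]
The square roots of both densities equal $1+\varepsilon s_j(b^+-b^-)/2+O(\varepsilon^2)$ in $L^2$. The squared Hellinger distance over all $ng$ pairs is therefore $O(ng\varepsilon^4)=O(n\alpha^4/g)=o(1)$.

Draw $m$ uniform comparator indices. With probability $1-o(1)$ none occurs more than $g$ times; otherwise reject. For each index take an unused pair and a fair bit, and order the pair according to the bit. In the planted case, the result is within $o(1)$ in total variation of $m$ true measurements of $x$ with polarities $s$.

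\medskip\noindent\textbf{The test.}
Run the algorithm to get $\hat x$, and accept if $\sum_j(\hat x^*Z_j^{(3)}\hat x)^2>2n$. The noise in the third copy is independent of $\hat x$. In the null case the statistic is $\chi^2_n$, so we accept with probability at most $e^{-cn}$. In the planted case $\err(\hat x)\le1/2$ with probability at least $1/2-o(1)$. On that event the statistic is a noncentral $\chi^2_n$ with parameter at least $n\alpha^2/4$, and it exceeds $2n$ with probability $1-o(1)$. The whole procedure takes polynomial time, which contradicts the hypothesis.\qed

\end{document}
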